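# Image denoising near an edge: how many windows are needed?

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05; Secondary 62C20, 62H35.

*Key words and phrases.* Edge, grid, window, linear statistics, stages of adaptation, minimax lower bound.

**Abstract.** A binary image with one edge of Hölder smoothness $\gamma\in(1,2]$ is observed in Gaussian noise on a regular grid of $n$ points. In the plane, Spokoiny's method recovers a pixel at distance about $n^{-\gamma/(\gamma+1)}$ from the edge by inspecting about $n^{(\gamma-1)/(\gamma+1)}$ windows. We show that no fixed family of windows or linear filters reaches this accuracy with a smaller exponent in its size. More generally, in every dimension $d\ge2$ we find, up to powers of $\log n$, the best accuracy of procedures that compute $M$ linear statistics in each of $r$ stages. The lower bound holds for all $r$ and $M$. It is attained for $M\ge(\log n)^{d+2}$, with known $\gamma$ and grey levels. For $d=\gamma=2$, full accuracy costs $n^{1/(4^r-1)}$ statistics, up to logarithms.

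## 1. Introduction

Noise is removed from an image by averaging, and near an edge the averaging window has to follow the edge. Since the edge is unknown, an adaptive method tries many windows. We ask how many it must try.

The minimax theory of edge estimation is due to Korostelev and Tsybakov (1993). On a regular planar grid, the edge itself cannot in general be located more precisely than the grid step $n^{-1/2}$. Spokoiny (1997), see also Polzehl and Spokoiny (2003), found that the value at a *grid point* can be recovered much closer to the edge. For smoothness $\gamma\in(1,2]$ the critical distance is $n^{-\gamma/(\gamma+1)}$, up to logarithms. His procedure uses thin parallelograms in polynomially many rational directions. His lower bound concerns unrestricted estimators, and it leaves open whether so many windows are necessary.

Economical families of oriented windows were constructed for other purposes by Donoho (1999) and Arias-Castro, Donoho and Huo (2005). The benefit of working in stages appears in Polzehl and Spokoiny (2000) and, for median filters, in Arias-Castro and Donoho (2009). The closest lower bound known to us is that of Price and Woodruff (2013), who show that locating one spike in Gaussian noise takes order $\log\log n$ adaptive linear measurements. We use their measurement model, in which the noisy signal is fixed once and for all. It differs from the sequential designs of Korostelev (1999), where new observations are taken.

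Let $d\ge2$ and $m=d-1$. Let $N$ be odd, $n=N^d$ and $\Gamma=N^{-1}\mathbb Z^d\cap[-1/2,1/2]^d$. Writing $x=(u,z)\in\mathbb R^m\times\mathbb R$, we observe
$$Y_x=f_g(x)+\xi_x,\qquad f_g(x)=\mathbf 1(z\le g(u)),\qquad x\in\Gamma,\tag{1.1}$$
with independent $\mathcal N(0,\sigma^2)$ errors and fixed $\sigma>0$. The edge belongs to the class $\Sigma(\gamma,L)$, with $1<\gamma\le2$ and $L>0$, defined by
$$|\nabla g|\le1,\qquad |\nabla g(u)-\nabla g(u')|\le L|u-u'|^{\gamma-1}.$$
We wish to recover $f_g(0)$. The distance from this pixel to the edge lies between $|g(0)|/\sqrt2$ and $|g(0)|$.

In the plane, with $r$ stages of $M\ge\log^4n$ linear statistics each, the critical distance turns out to be, up to logarithms,
$$\max\Big\{n^{-\frac{\gamma}{\gamma+1}},\ (nM)^{-\frac{\gamma}{\gamma+1}(1-\kappa^r)}\Big\},\qquad\kappa=\frac{\gamma-1}{2\gamma}.$$
For one stage the second entry is $(nM)^{-1/2}$. For $d\ge3$ a further regime appears, in which the last stage is best spent on reading single pixels.

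The lower bound uses an edge with independent random tilts at $r$ scales. At each stage one tilt is still essentially unknown. All finer details then lie in a thin slab of random orientation, and $M$ linear statistics see almost nothing of such a slab.

Section 2 defines the class of procedures and constructs one of them. Section 3 gives the main results, and Section 4 their consequences. The lower bound is proved in the Appendix.

Throughout, $\ell=\log n$ and $n$ is large. Positive constants $c,C$ depend only on $d,\gamma,L,\sigma$.

## 2. Estimation procedures

### 2.1. The class of procedures and the rate

An *$(r,M)$-procedure* works in $r$ stages. In each stage it chooses at most $M$ weight vectors $\phi\in\mathbb R^\Gamma$ and receives the sums $\sum_x\phi_xY_x$. The choice may depend measurably on the answers from earlier stages and on independent randomization. At the end it reports $\hat f\in\{0,1\}$. Any rule that decides from the means over $M$ prescribed windows is a $(1,M)$-procedure. Set
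$$R(r,M,\rho)=\inf_{\hat f}\ \sup_{g\in\Sigma(\gamma,L),\ |g(0)|\ge\rho}\mathbf P_g\big(\hat f\ne f_g(0)\big),$$
where the infimum is over all $(r,M)$-procedures.

For real $M\ge1$ define
$$\kappa=\frac{\gamma-1}{2\gamma+d-2},\qquad a_*=n^{-\frac1{\gamma+m}},\qquad a_j=(nM^{1/m})^{-\frac{1-\kappa^j}{\gamma+m}},\qquad K_j=na_j^{\gamma+m}.$$
Roughly, $a_j$ is the window length at stage $j$, and $K_j$ is the typical number of pixels in a slab of that length and of thickness $a_j^\gamma$. Our rate is
$$\psi=\max\Big\{a_*^\gamma,\ a_r^\gamma\min(1,K_r/M)^{(d-2)/d}\Big\}.\tag{2.1}$$
Substitution gives, for $j\ge1$,
$$nM^{1/m}a_j^{2\gamma+d-2}=a_{j-1}^{\gamma-1},\qquad nM^ma_j^{\gamma d}=a_{j-1}^{(\gamma-1)m}(M/K_j)^{d-2}.\tag{2.2}$$
Also $K_jM^{1/m}=(K_{j-1}M^{1/m})^\kappa$, the $K_j$ decrease, and $1/\kappa\ge d+2$. Hence
$$K_r\ge1\quad\Longrightarrow\quad K_j\ge M\ \text{ for all }j<r.\tag{2.3}$$

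*Remark 2.1.* The rate $\psi$ is nonincreasing in $r$ and $M$. If $M\ge n$, then $\psi=a_*^\gamma$, by (2.2) with $j=1$. If $r\ge r_0=\lceil\log\ell\rceil$, then $K_r\le n^{\kappa^r}\le e$, and so $\psi\le e\,a_*^\gamma$.

In the rest of this section $r\le r_0$ and $1\le M\le n$. We construct a procedure with at most $CM\ell^{d+1}$ statistics per stage.

Lattice points will be counted by the *pigeonhole rule* behind Minkowski's theorem. Suppose $k$ lattice points are split into $J$ groups, and all differences within each group lie in a set $S$. Then $S$ contains at least $k/J$ lattice points.

### 2.2. One stage

A stage receives a *pilot set* $\mathcal D\subset\Gamma$ with at least two points, and a number $0<t\le t_0=(9d)^{-2}$.

*Coordinates.* Let $V$ be the span of $\mathcal D$ and $\Lambda=V\cap N^{-1}\mathbb Z^d$. Choose a basis $(v_i)$ of $V$ from $\mathcal D$ that spans the largest volume. By Cramer's rule, all points of $\mathcal D$ have coordinates in $[-1,1]$. Give $V$ the Euclidean norm $\|\sum y_iv_i\|^2=d^{-1}\sum y_i^2$, with inner product $\langle\cdot,\cdot\rangle$. Then $\mathcal D$ lies in the unit ball, and every seminorm $q$ satisfies
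$$q(y)\le d\,\|y\|\max_{\mathcal D}q,\qquad y\in V.\tag{2.4}$$

*Windows.* Put $\delta=\max(M^{-1/m},t^{\gamma-1})$. Take a $\delta$-net of the unit sphere with at most $CM$ points, fixed in advance in these coordinates. For $\eta$ in the net and $w=2^{-i}\in[\delta,1]$, set
$$Q(y)=t^{-2}\big(\|y\|^2+w^{-2}\langle\eta,y\rangle^2\big),\qquad U=\{y\in\Lambda:Q(y)\le9\}.$$
By (2.4), $U\subset\Gamma$. Let $p=\lceil25\ell\rceil$. For each window we request $\sum_Uy^\alpha Y_y$ for all monomials $y^\alpha$ of degree at most $2p$. This makes at most $CM\ell^{d+1}$ statistics.

*Labels.* For every $x\in\Lambda$ with $\|x\|\le t$ and $Q(x)\le4$, the answers determine
$$T_U(x)=\sum_{y\in U}\Big(1-\frac{Q(y-x)}{25}\Big)^p(2Y_y-1).$$
Recovering all shifts of a filter from a few responses is the idea of shiftable filters, see Simoncelli et al. (1992). Call $T_U(x)$ *significant* if $|T_U(x)|>\ell\sqrt{\#U}$. The label $\hat s(x)$ is the sign of the first significant statistic at $x$, in some fixed order. It is $0$ if there is none.

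*The next pilot set.* Let $W=\{x\in\Lambda:\|x\|\le t/2\}$. There is $c_0=c_0(d)\in(0,1)$ such that every linear form $\lambda$ with $|\lambda|\le\rho$ on $\mathcal D$ satisfies
$$\#\{x\in W:|\lambda(x)|\le\rho t^\gamma\}\ge2c_0t^{\gamma+m}\#\mathcal D.\tag{2.5}$$
To see this, split $\mathcal D$ into $Ct^{-d}$ groups of diameter at most $t/2$. Split each into $Ct^{1-\gamma}$ groups by the value of $\lambda$, and apply the pigeonhole rule.

The set $W^+=\{x\in W:\hat s(x)\ge\hat s(-x)\}$ contains at least one point from each pair $\pm x$ in $W$. Give $x\in W^+$ the score $\sum_{y\in W^+}\hat s(x-y)$. The next pilot set $\mathcal D'$ consists of the $\lceil c_0t^{\gamma+m}\#\mathcal D\rceil$ points of lowest score. There are enough points by (2.5) with $\lambda=0$.

### 2.3. The complete procedure

Fix $B=B(d)$ so large that $\ell^B(c_0t_0)^{r_0+1}\ge\ell^{d+3}$. Put
$$\bar a_j=\max(a_j,a_*),\qquad h_0=1,\qquad h_j=\ell^Bt_0^j\bar a_j\quad(j\ge1).$$
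Start with $\mathcal D_0=\Gamma$. Stage $j$ receives $\mathcal D_{j-1}$ and $t_j=h_j/h_{j-1}\le t_0$, and produces $\mathcal D_j$. Thus
$$\#\mathcal D_j\ge c_0^jnh_j^{\gamma+m}\ge\ell^{d+3}\max(K_j,1),\qquad j\ge1.\tag{2.6}$$

If $d\ge3$ and $1<K_r<M$, the last stage is replaced by a *pixel stage*. Use the coordinates of $\mathcal D_{r-1}$, and put
$$M'=\min\big(M,\ K_{r-1}^{(\gamma-1)/(\gamma+m)}\big).$$
Let $t$ be the least radius for which $U_0=\{y\in\Lambda:\|y\|\le t\}$ has at least $\ell^4M'$ points. The pigeonhole rule gives
$$\#U_0\le C\ell^4M',\qquad t\le C(\ell^4M'/\#\mathcal D_{r-1})^{1/d}=o(1).\tag{2.7}$$
In particular $U_0\subset\Gamma$. Read every $Y_y$ with $y\in U_0$. Form $T_U=\sum_U(2Y_y-1)$ for all slabs $U=U_0\cap\{|\langle\eta,y\rangle|\le w\}$, with arbitrary $\eta$ and $w\ge0$. Label the origin by the same significance rule.

We report $\hat f=1$ if the last nonzero label given to the origin is $+1$, and $\hat f=0$ otherwise.

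## 3. Main results

We first study a single stage. Its windows depend on the data, but only through a basis taken from $\Gamma$. Moreover, slabs cut only polynomially many subsets from a finite set. So at most $n^C$ statistics $T_U(x)$ or $T_U$ can ever occur. Let $\mathcal E$ be the event that each of them is within $\frac12\ell\sqrt{\#U}$ of its noiseless value. Their variances are at most $4\sigma^2\#U$, and hence
$$\mathbf P_g(\mathcal E)\ge1-e^{-c\ell^2}.\tag{3.1}$$

Write
$$\lambda(x)=\nabla g(0)\cdot u-z,\qquad F(x)=g(0)+\lambda(x),$$
so that $|g(u)-z-F(x)|\le L|x|^\gamma$. In the next three propositions we assume that $\mathcal E$ holds and that $L|x|^\gamma\le\rho$ on $\mathcal D$. We put $\mu=9d^2\rho t^\gamma$ and consider points $x\in\Lambda$ with $\|x\|\le t$.

The first result says that even a badly oriented window does not produce a wrong label.

**Proposition 3.1.** *If $|F(x)|>\mu$, then $\hat s(x)$ is $0$ or $\operatorname{sign}F(x)$.*

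*Proof.* Let $F(x)>\mu$; the other case is the same. Put $s=2f_g-1$ and take a window with $Q(x)\le4$. By (2.4), $L|y|^\gamma\le\mu$ on $U$.

If $y\in\Lambda$ and $Q(y)\le1$, both points $x\pm y$ lie in $U$. Since $F(x+y)+F(x-y)>2\mu$, at least one of them is below the edge, so $s(x+y)+s(x-y)\ge0$. Both are below the edge, and have weight at least $1/2$, when $y$ belongs to
$$S=\{y\in\Lambda:\ Q(y)\le1/p,\ |\lambda(y)|<F(x)-\mu\}.$$
Points $x+y\in U$ with $Q(y)>1$ have weight in $[0,1/n]$. Therefore
$$T_U(x)\ge\tfrac12\#S-1-\tfrac12\ell\sqrt{\#U}\ge-\ell\sqrt{\#U},\tag{3.2}$$
which proves the claim. □

Next we show that a good pilot set yields a significant window.

**Proposition 3.2.** *Suppose in addition that $|\lambda|\le\rho$ on $\mathcal D$ and*
$$\#\mathcal D\;t^{2\gamma+d-2}\ge\delta\,\ell^{d+3}.\tag{3.3}$$
*If $|F(x)|\ge\max(2\mu,|\lambda(x)|/2)$, then $\hat s(x)=\operatorname{sign}F(x)$.*

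*Proof.* Again let $F(x)>0$. On $V$ we have $\lambda=\beta\langle\nu,\cdot\rangle$ with $\|\nu\|=1$ and $0\le\beta\le d\rho$. Choose $\eta$ within $\delta$ of $\nu$, and the least admissible $w\ge|\langle\eta,x\rangle|/t$. Then $Q(x)\le2$ and $w\le2(\delta+|\langle\nu,x\rangle|/t)$. With $J=\delta t^{1-\gamma}\ge1$, we have on $U$
$$|\lambda(y)|\le6\beta tw\le12\big(d\rho t\delta+|\lambda(x)|\big)\le CJF(x).$$

Split $U$ into $Cp^{d/2}J$ groups whose differences lie in $S$. Split $\mathcal D$ into $Ct^{-d}\delta^{-1}$ groups whose differences lie in $U$. The pigeonhole rule and (3.3) give
$$\frac{(\#S)^2}{\#U}\ge\frac{c\,\#U}{\ell^dJ^2}\ge\frac{c\,\#\mathcal D\,t^d\delta}{\ell^dJ^2}\ge c\ell^3.$$
By (3.2), $T_U(x)$ is significant. Now apply Proposition 3.1. □

When the origin is too close to the edge for this to apply, the stage improves the pilot set. The label of $x-y$ serves as a comparison of $\lambda(x)$ with $\lambda(y)$. We rank these comparisons by the tournament argument of Ajtai et al. (2015, Theorem 3.1).

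**Proposition 3.3.** *Suppose that $|\lambda|\le\rho$ on $\mathcal D$, that (3.3) holds, and that $|g(0)|\le2\mu$. Then $|\lambda|\le9\mu$ on $\mathcal D'$.*

*Proof.* By Proposition 3.2, $\hat s(x)=\operatorname{sign}\lambda(x)$ whenever $|\lambda(x)|\ge4\mu$. In particular $\lambda>-4\mu$ on $W^+$.

Let $x,x'\in W^+$ satisfy $\lambda(x)\ge\lambda(x')+8\mu$. For every $y\in W^+$, either $\lambda(x-y)\ge4\mu$ or $\lambda(x'-y)\le-4\mu$. So $\hat s(x-y)\ge\hat s(x'-y)$. The terms $y=x,x'$ contribute $\hat s(0)+1$ to the score of $x$, and $\hat s(0)-1$ to that of $x'$. Hence $x$ has the strictly larger score.

By (2.5) and symmetry, $W^+$ has at least $\#\mathcal D'$ points with $|\lambda|\le\mu$. So no point with $\lambda\ge9\mu$ is selected. □

We can now state the main results. Here $\Phi$ is the standard normal distribution function, $\psi$ is given by (2.1), and $A$ is a constant depending only on $d$ and $\gamma$. Both theorems concern model (1.1) with $d\ge2$, $1<\gamma\le2$ and $n\ge n_0(d,\gamma,L,\sigma)$.

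**Theorem 3.1.** *For all integers $r,M\ge1$,*
$$R\big(r,M,\psi\,(\log n)^{-A}\big)\ge\Phi\Big(-\frac1{2\sigma}\Big)-C\,\frac{\log\log n}{\log n}.$$

**Theorem 3.2.** *For all integers $r\ge1$ and $M\ge(\log n)^{d+2}$,*
$$R\big(r,M,\psi\,(\log n)^{A}\big)\le e^{-c\log^2n}.$$

*Discussion 3.1.* The number $\Phi(-1/(2\sigma))$ is the error of the rule $\mathbf 1(Y_0>1/2)$. Thus, slightly below the distance $\psi$, no $(r,M)$-procedure has asymptotically smaller worst-case error than thresholding the raw pixel. Slightly above it, the error is smaller than any power of $n$.

### 3.1. Proof of Theorem 3.2

By Remark 2.1 we may assume $r\le r_0$ and $M\le n$. Running the procedure with parameter $M/\ell^{d+2}$ meets the budget $M$, and changes $\psi$ by at most a power of $\ell$. In view of (3.1), it remains to show that the procedure with any parameter $M\in[1,n]$ is correct on $\mathcal E$ when $|g(0)|\ge\ell^A\psi$.

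We first check (3.3). By (2.2) and $na_*^{\gamma+m}=1$, we have $nM^{1/m}\bar a_j^{2\gamma+d-2}\ge\bar a_{j-1}^{\gamma-1}$. So at stage $j$
$$\frac{\#\mathcal D_{j-1}t_j^{2\gamma+d-2}}{\delta}\ge c_0^{j-1}\min\Big\{\frac{nM^{1/m}h_j^{2\gamma+d-2}}{h_{j-1}^{\gamma-1}},\ nh_j^{\gamma+m}\Big\}\ge c_0^{j-1}t_0(\ell^Bt_0^j)^{\gamma+m}\ge\ell^{d+3}.$$

Put $\rho_j=d(1+L)t_0^{-j}h_j^\gamma$. These numbers decrease, and $\rho_j\le C\ell^{2B}\bar a_j^\gamma$. By (2.4) and induction, $L|x|^\gamma\le\rho_j$ on $\mathcal D_j$, whatever the data. Also $|\lambda|\le\rho_0$ on $\mathcal D_0$. At stage $j$ we take $\rho=\rho_{j-1}$, which gives $\mu=\mu_j=\rho_j/9$.

By Proposition 3.3, the property $|\lambda|\le\rho_j$ on $\mathcal D_j$ persists as long as $|g(0)|\le2\mu_j$. At the first stage with $|g(0)|>2\mu_j$, the origin receives the correct label by Proposition 3.2. By Proposition 3.1, no later ordinary stage gives it a wrong one. If there is no pixel stage, the answer is therefore correct for $|g(0)|\ge\rho_r$. In that case $\psi=\bar a_r^\gamma$, and we are done.

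Suppose now that there is a pixel stage, and that
$$|g(0)|>\rho_{r-1}\big((dt)^\gamma+2dt/M'\big).\tag{3.4}$$
All its slabs are symmetric, so pairing $y$ with $-y$ again excludes a wrong label. We need only consider the case in which no earlier stage had $|g(0)|>2\mu_j$. Then $|\lambda|\le\rho_{r-1}$ on $\mathcal D_{r-1}$.

Take the slab whose unit normal is the direction $\nu$ of $\lambda$, with $w=2t/M'$. It contains at least $c\ell^4$ points by the pigeonhole rule. By (3.4) they all have the colour of the origin, so the slab is significant.

Finally, let $K=K_{r-1}\le\#\mathcal D_{r-1}$. The definition of $M'$ gives $(M'/K)^{(\gamma-1)/d}\le1/M'$. By (2.7), the right side of (3.4) is thus at most
$$C\ell^{2B+4}\,a_{r-1}^\gamma(KM'^{\,m})^{-1/d}.$$
If $M'=M$, then $a_{r-1}^\gamma(KM'^{\,m})^{-1/d}=a_r^\gamma(K_r/M)^{(d-2)/d}$ by (2.2). Otherwise this quantity equals $a_*^\gamma$. In both cases it is at most $\psi$. □

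## 4. Consequences for window methods

In this section, *full accuracy* means an error tending to zero, uniformly over the edges with $|g(0)|\ge a_*^\gamma\ell^{A'}$, for some fixed $A'$. Taking $M=n$ in Theorem 3.1 shows that no estimator improves on this distance by more than a power of $\ell$.

### 4.1. The number of orientations

**Corollary 4.1.** *Let $d=2$ and let $r$ be fixed. Full accuracy is attainable with $M=\lceil n^{\kappa^r/(1-\kappa^r)}\rceil$, and it requires $M\ge n^{\kappa^r/(1-\kappa^r)}\ell^{-O(1)}$.*

*Proof.* Here $\psi=a_*^\gamma\max(1,K_r)^{\gamma/(\gamma+1)}$ and $K_r=n^{\kappa^r}M^{\kappa^r-1}$. Apply Theorems 3.1 and 3.2. □

For $\gamma=2$ the values are as follows, up to logarithms.

| Stages | Accuracy, until it reaches $n^{-2/3}$ | Statistics for full accuracy |
|---|---|---|
| 1 | $(nM)^{-1/2}$ | $n^{1/3}$ |
| 2 | $(nM)^{-5/8}$ | $n^{1/15}$ |
| 3 | $(nM)^{-21/32}$ | $n^{1/63}$ |

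*Discussion 4.1.* Spokoiny (1997) uses the slopes whose numerators and denominators are bounded by a parameter $D$. His estimator at a pixel is a function of $O(D^2\ell^4)$ window sums, so after rounding it is a one-stage procedure. His Lemmas 4.2 and 4.3 bound the error due to the restricted set of directions by $n^{-1/2}/D$, up to logarithms. His Proposition 4.2 then takes $D^2$ of order about $n^{(\gamma-1)/(\gamma+1)}$.

By Theorem 3.1, neither quantity can be improved by a power of $n$. This remains true for any other fixed family of windows of the same size, with arbitrary weights and any selection rule.

### 4.2. The number of stages

**Corollary 4.2.** *Let $d\ge2$ and $\ell^{d+2}\le M\le\ell^{O(1)}$. Full accuracy is attainable if and only if*
$$r\ge\frac{\log\log n-\log\log\log n}{\log(1/\kappa)}-O(1).$$

*Proof.* Up to powers of $\ell$, the ratio $\psi/a_*^\gamma$ equals $n^{\kappa^r\gamma/(\gamma+m)}$. It is bounded by a power of $\ell$ exactly when $\kappa^r\ell=O(\log\ell)$. □

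### 4.3. Volume data

For $d=3$, $\gamma=2$ and one stage, (2.1) reads
$$\psi=\begin{cases}n^{-2/5}M^{-1/5},&M\le n^{1/7},\\ n^{-1/3}M^{-2/3},&n^{1/7}\le M\le n^{1/4},\\ n^{-1/2},&M\ge n^{1/4}.\end{cases}$$
The first rate is attained by large oriented windows, and the second by reading nearby pixels. A polylogarithmic number of fixed filters already beats the grid step $n^{-1/3}$ by a power of $n$. In the plane this is impossible.

### 4.4. Computational discussion

Theorem 3.1 with $r=1$ covers every method that convolves the image with $M$ filters and applies an arbitrary function to the $M$ responses at a pixel. The theorem counts linear statistics and is not a bound on running time. The procedure of Section 2 uses $\gamma$ and the two grey levels, but neither $L$ nor $\sigma$. We have not optimized the logarithmic factors.

## Appendix. Proof of Theorem 3.1

Fix a smooth probability density $\pi$ supported in the unit ball of $\mathbb R^m$. The following lemma bounds what $M$ linear statistics see of a randomly tilted slab.

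**Lemma A.1.** *Let $\Lambda\subset\mathbb R^d$ be a lattice with no nonzero vector shorter than $1$. Let $H\ge2$ and $0<\epsilon\le M^{-m/d}$. Let $\Psi$ be a Borel function with $|\Psi(u,t)|\le\mathbf 1(|u|\le H,\ |t|\le\epsilon)$. For $b$ with density $\pi$, put*
$$t_x=z-b\cdot u,\qquad v_x=\Psi(u,t_x),\qquad x=(u,z)\in\Lambda\setminus\{0\}.$$
*Then every fixed orthogonal projection $\Pi$ of rank at most $M$ satisfies*
$$\big(\mathbf E\|\Pi v\|_2\big)^2\le C\big(\epsilon^2H^{d-2}M^{1/m}+\epsilon M^{m/d}\big)\log H.$$

*Proof.* Only points with $0<|x|\le4H$ will occur. A ball of radius $a\ge1$ contains at most $Ca^d$ lattice points. Write $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$.

Multiplying $(-b,1)$ by an independent uniform variable on $[1,2]$ gives a vector with bounded density and bounded support. Consequently, for all $a,a'>0$,
$$\mathbf P(|t_x|\le a)\le\frac{Ca}{|x|},\qquad\mathbf P(|t_x|\le a,\ |t_y|\le a')\le\frac{Caa'}{|x\wedge y|}.\tag{A.1}$$

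*The case $d=2$.* Let $S$ be the support of $v$. Apply the Cauchy–Schwarz inequality to each vector of an orthonormal basis of the range of $\Pi$, and sum. This gives
$$\|\Pi v\|_2^2\le\Big(\sum_{x\in S}|x|^{-1}\Big)\Big(\sum_{x\in S}|x|\,\Pi_{xx}\Big).$$
By (A.1), the two factors have expectations at most $C\epsilon\log H$ and $C\epsilon M$. A second use of Cauchy–Schwarz proves the lemma.

*The case $d\ge3$.* Put $w=HM^{-1/m}$. Since $m/d\ge1/m$, we have $\epsilon\le w\le H$. Fix a bounded kernel on $[-1,1]$ with integral $1$ and vanishing moments of orders $1,\dots,d-1$. Let $\Psi_1$ be the convolution of $\Psi$ in $t$ with this kernel at bandwidth $w$, and let $\Psi_2=\Psi-\Psi_1$. Write $v=v^{(1)}+v^{(2)}$ accordingly.

As $|\Psi_1|\le C(\epsilon/w)\mathbf 1(|t|\le2w)$, (A.1) yields
$$\mathbf E\|v^{(1)}\|_2^2\le\frac{C\epsilon^2}{w}\sum_x|x|^{-1}\le C\epsilon^2H^{d-2}M^{1/m}.\tag{A.2}$$

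Let $G_{xy}=\mathbf Ev_x^{(2)}v_y^{(2)}$, so that $\mathbf E\|\Pi v^{(2)}\|_2^2=\operatorname{tr}\Pi G$. Write $G=G'+G''$, where $G'$ keeps the entries with $x$ parallel to $y$.

The matrix $G'$ is positive semidefinite, with one diagonal block for each line through the origin. By (A.1), $G_{xx}\le C\epsilon/|x|$. So the block of a line with primitive vector $x$ has trace at most $C\epsilon|x|^{-1}\log H$. The $i$-th shortest primitive vector has length at least $ci^{1/d}$. Now $\operatorname{tr}\Pi G'$ is at most the sum of the $M$ largest eigenvalues, and these belong to at most $M$ blocks. Hence
$$\operatorname{tr}\Pi G'\le C\epsilon M^{m/d}\log H.\tag{A.3}$$

For linearly independent $x=(u,z)$ and $y=(u',z')$ we claim that
$$|G_{xy}|\le\frac{C\epsilon^2}{|x\wedge y|}\min\Big(1,\frac{wH}{|x\wedge y|}\Big)^d.\tag{A.4}$$
Without the last factor, this follows from (A.1) and the bounds on $\Psi$ and $\Psi_1$. So let $|x\wedge y|\ge C_1wH$ with $C_1$ large, and let $G_{xy}\ne0$. Then $|u|,|u'|\le H$, and some $b$ in the unit ball gives $|t_x|,|t_y|\le2w$. The shear defined by this $b$ shows that $|x\wedge y|\le C(|u\wedge u'|+wH)$. Thus $|u\wedge u'|\ge c|x\wedge y|$.

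The map $b\mapsto(b\cdot u,b\cdot u')$ has singular values with product $|u\wedge u'|$, and the larger one is at most $2H$. Therefore $(t_x,t_y)$ has a smooth density whose derivatives of order $d$ are bounded by $CH^d|x\wedge y|^{-d-1}$. Each function $\Psi_2(u,\cdot)$ is supported in $[-2w,2w]$, has $L^1$ norm at most $C\epsilon$, and is orthogonal to polynomials of degree less than $d$. Taylor expansion of the density in its first variable proves (A.4).

Next we count the pairs with $\Delta\le|x\wedge y|<2\Delta$. Each pair generates a lattice of rank two. A reduced basis $x',y'$ of this lattice satisfies $1\le|x'||y'|\le2|x\wedge y|$. So only dyadic $\Delta\in[1/2,16H^2]$ need be considered, and for each of them at most $C\Delta^d\log H$ lattices occur.

Each such lattice has a basis in the ball of radius $4H$, and hence at most $CH^2/\Delta$ points in that ball. Once the longer of $x,y$ is chosen, the shorter lies on one of two lines parallel to it, which leaves at most six choices. The number of pairs is therefore at most $CH^2\Delta^{d-1}\log H$.

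Summing the square of (A.4) over dyadic $\Delta$, we get
$$\sum_{x,y}(G''_{xy})^2\le C\epsilon^4H^2\log H\sum_\Delta\Delta^{d-3}\min(1,wH/\Delta)^{2d}\le C\epsilon^4H^2(wH)^{d-3}\log^2H.$$
Since $\sum\Pi_{xy}^2\le M$, it follows that
$$|\operatorname{tr}\Pi G''|\le C\epsilon^2\sqrt M\,H(wH)^{(d-3)/2}\log H=C\epsilon^2H^{d-2}M^{1/m}\log H.$$
Together with (A.2) and (A.3), this proves the lemma. □

We turn to the theorem. The scales $h_j$ below are chosen afresh.

**The random edge.** Put $\tau=1/\ell$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. Let $r\le r_0$, $h_0=1$ and $0<h_j\le h_{j-1}/2$. Take independent $b_0,\dots,b_{r-1}$ with density $\pi$, and an independent fair sign. With $\theta_i=\tau h_i^{\gamma-1}$, define
$$g_j(u)=\sum_{i<j}\theta_i(b_i\cdot u)\chi(u/h_i),\qquad g_\pm(u)=g_r(u)\pm\tau h_r^\gamma\chi(u/h_r).$$
The gradient of each summand is bounded by $C\tau$, and so is its Hölder seminorm of order $\gamma-1$. Since $r\tau\to0$, we have $g_\pm\in\Sigma(\gamma,L)$. Moreover $g_\pm(0)=\pm\tau h_r^\gamma$, so recovering the pixel means finding the sign.

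For $k\in\mathbb Z^m\setminus\{0\}$, the variable $\tau b_0\cdot k$ has density at most $C/(\tau|k|)$ on an interval of length $2\tau|k|$. Hence, for all real $y$ and $a>0$,
$$\mathbf P\big(\operatorname{dist}(\tau b_0\cdot k+y,\mathbb Z)\le a\big)\le Ca/\tau.\tag{A.5}$$

**The case $\psi\le e\,a_*^\gamma$.** Whatever the number of stages, use the construction with a single tilt and $h_1=\tau a_*$. The two images can differ only where $|u|\le h_1$ and $|z-\tau b_0\cdot u|\le\tau h_1^\gamma$. As $\tau h_1^\gamma<1/N$, a nonzero grid point in this set has $u\ne0$.

By (A.5), such a point exists with probability at most $Cnh_1^{\gamma+m}\le C\tau$. If there is none, the images differ only at the origin, and the average error is at least $\Phi(-1/(2\sigma))$ even when $b_0$ is known. This proves the theorem in this case.

**The choice of scales.** From now on $\psi>e\,a_*^\gamma$. Then $r<r_0$ and $K_r>1$. Put $\omega=\ell^{-m-3d}$ and
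$$h_j=\omega2^{-j}a_j\min(1,K_j/M)^{(d-2)/(\gamma d)},\qquad1\le j\le r.$$
Then $\tau h_r^\gamma\ge\ell^{-A}\psi$ for a suitable $A$. By (2.3), the minimum equals $1$ for $j<r$, so $h_{j-1}\ge\omega2^{-j}a_{j-1}$ for all $j\le r$. Now (2.2) gives
$$nM^{1/m}h_j^{2\gamma+d-2}\le\omega h_{j-1}^{\gamma-1},\qquad nM^mh_j^{\gamma d}\le\omega h_{j-1}^{(\gamma-1)m}.\tag{A.6}$$

**An auxiliary experiment.** Fix a procedure and its randomization, and reveal $Y_0$ to it at the start. Project the weight vectors of stage $j$ onto the orthogonal complement of all earlier ones and of the indicator of the origin. Let $\Pi_j$ be the projection onto the span of the resulting vectors. The new information at stage $j$ is $\Pi_jY$.

Orthogonal components of white Gaussian noise are independent. By induction on $j$, the law of $\Pi_jY$, given the edge and the past, is $\mathcal N(\Pi_jf_{g_\pm},\sigma^2\Pi_j)$.

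In the auxiliary experiment, the edge and $Y_0$ are generated as before, but the answer at stage $j$ is drawn from $\mathcal N(\Pi_jf_{g_j},\sigma^2\Pi_j)$. Given $Y_0$, these answers are independent of the sign. So the error in this experiment is at least $\Phi(-1/(2\sigma))$.

Couple the experiments stage by stage. Their total variation distance is at most
$$\sum_{j=1}^r\mathbf E_{\rm aux}\min\big\{1,\ \sigma^{-1}\|\Pi_j(f_{g_\pm}-f_{g_j})\|_2\big\}.\tag{A.7}$$
It remains to bound each term by $C/\ell$.

**One term of (A.7).** In the auxiliary experiment, the answers before stage $j$ do not involve $b_{j-1}$. Condition on these answers, on $Y_0$, on the sign and on all the other $b_i$. Then $\Pi_j$ and $g_\pm-g_j$ are fixed, while $b_{j-1}$ still has density $\pi$.

The function $g_\pm-g_j$ is bounded by $2\tau h_j^\gamma$ and vanishes for $|u|>h_j$. For $|u|\le h_j$,
$$g_j(u)=(\beta+\theta b_{j-1})\cdot u,\qquad\text{where }\ \theta=\theta_{j-1},\quad\beta=\sum_{i\le j-2}\theta_ib_i.$$
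Put $s=\tau(n\theta)^{-1/d}$, and let $\Lambda$ be the image of $N^{-1}\mathbb Z^d$ under
$$(u,z)\mapsto s^{-1}\big(u,\ (z-\beta\cdot u)/\theta\big).$$
In these coordinates $f_{g_\pm}-f_{g_j}$ has the form considered in Lemma A.1, with
$$b=b_{j-1},\qquad H=\max(2,h_j/s)\le n,\qquad\epsilon=\frac{2\tau h_j^\gamma}{\theta s}.$$
The projection $\Pi_j$ ignores the origin, and we extend it by zero outside the image of $\Gamma$.

We check that $\Lambda$ rarely has a nonzero vector shorter than $1$. Such a vector gives a nonzero $(k,k')\in\mathbb Z^m\times\mathbb Z$ with
$$|k|<Ns,\qquad|k'-\beta\cdot k|<N\theta s.$$
Since $N\theta s<1$, we have $k\ne0$. For $j=1$ this is impossible, because $Ns=\tau^{m/d}<1$. For $j\ge2$, (A.5) bounds its unconditional probability by
$$C(Ns)^mN\theta s/\tau=C\tau^m\le C/\ell.$$

This exceptional event depends only on $\beta$. Outside it we may apply Lemma A.1, because (A.6) gives
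$$\epsilon M^{m/d}\le2(\omega\tau^{-m})^{1/d}=2\ell^{-3},\qquad\epsilon^2(h_j/s)^{d-2}M^{1/m}\le4\omega\tau^{-m}=4\ell^{-3d}.$$
If $H=2$, we use $\epsilon^2M^{1/m}\le(\epsilon M^{m/d})^2$ in place of the second inequality. In either case the conditional expectation of $\|\Pi_j(f_{g_\pm}-f_{g_j})\|_2$ is at most $C/\ell$.

Thus (A.7) is at most $Cr/\ell\le C\log\log n/\log n$, and the theorem follows. □
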